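\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\T{\mathbb{T}}
\newcommand\G{\mathbb{G}}
\newcommand\calA{\mathcal{A}}
\newcommand\calD{\mathcal{D}}
\newcommand\calF{\mathcal{F}}
\newcommand\calK{\mathcal{K}}
\newcommand\calM{\mathcal{M}}
\newcommand\calN{\mathcal{N}}
\newcommand\calP{\mathcal{P}}
\newcommand\calS{\mathcal{S}}
\newcommand\ii{\mathrm{i}}
\newcommand\wt{\widetilde}
\newcommand\liml{\overset{\mathcal L}{\longrightarrow}}
\DeclareMathOperator{\sgn}{sgn}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Rem}[Theo]{Remark}

\begin{document}

\title[Fluctuations of RCBAR processes]{The four fluctuation regimes of random coefficient bifurcating autoregressive processes}
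\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{bifurcating autoregressive process; random coefficient; empirical measure; stable law; martingale; local limit theorem}
\subjclass[2020]{Primary 60F05; Secondary 60J80, 60G42, 60H25}

\begin{abstract}
We find the size and the limit law of the error in the law of large numbers for random coefficient bifurcating autoregressive processes whose coefficients may exceed one in modulus. Apart from boundary cases there are four regimes, determined by the moments of the coefficients. Two of them are of a classical type. In the third one, sums of bounded functions over the tree have a stable limit, whose explicit index can be any number in $(1,2)$. This happens although each individual has exactly two offspring and the coefficients and the noise may be bounded. In the fourth one, the sums converge to a martingale limit after an exponential normalization corrected by $n^{-3/2}$. Both new regimes occur in models whose weighted least squares estimators are asymptotically normal. The proofs combine a martingale decomposition with local limit theorems and an implicit renewal argument.
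\end{abstract}

\maketitle

\section{Introduction}

This paper is about the error term in the law of large numbers for random coefficient bifurcating autoregressive (RCBAR) processes. These processes bring together the bifurcating autoregressions of Cowan and Staudte \cite{CS} and the random coefficient autoregressions of Nicholls and Quinn \cite{NQ}. A cell $u\geq1$ with characteristic $X_u$ divides into two cells $2u$ and $2u+1$, whose characteristics are
\begin{equation}\label{model}
\begin{cases}
X_{2u}&=a_uX_u+\varepsilon_{2u},\\
X_{2u+1}&=b_uX_u+\varepsilon_{2u+1}.
\end{cases}
\end{equation}
The random coefficients account for inheritance and the noise for the environment.

The estimation theory of this model is due to Blandin \cite{Bl}, de Saporta et al.~\cite{SGM} and Bercu and Blandin \cite{BB}. It rests on a law of large numbers in the spirit of Guyon \cite{Guy}: the average of $f(X_u)$ over the tree $\T_n$ of generations $0$ to $n$ converges to $\E[f(T)]$, where $T$ has the stationary law along a random lineage. The central limit theorems of these papers concern estimation errors that reduce to martingales. They do not describe the sum
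\[
Z_n(f)=\sum_{u\in\T_n}\bigl(f(X_u)-\E[f(T)]\bigr).
\]
Yet this sum governs the simplest summaries of a colony, such as the proportion of cells above a threshold, and it measures how much the population remembers of its past.

For sums of this kind, a trichotomy has been known since Kesten and Stigum \cite{KS}. On a binary tree, one compares the second eigenvalue of the mean operator with $\sqrt2$. The limit is Gaussian below this value, Gaussian with a larger normalization at this value, and a martingale limit above it. This picture was extended to branching Ornstein--Uhlenbeck systems by Adamczak and Mi\l o\'s \cite{AM}, to general branching Markov processes by Ren et al.~\cite{RSZ} and Dean and Horton \cite{DH}, and to bifurcating Markov chains by Bitseki Penda and Delmas \cite{BD}. Above the threshold, these results use an expansion of the mean semigroup along isolated eigenvalues. Cloez and Zalduendo \cite{CZ} need no such expansion, but they work in the Gaussian regimes. Stable limits are known for heavy-tailed reproduction, see Ren et al.~\cite{RSSZ}, and for additive martingales with heavy-tailed increments, see Iksanov et al.~\cite{IKM}.

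We shall see that random inheritance changes the picture. Let $m(s)=\E[|a_1|^s+|b_1|^s]$ and let $\kappa>0$ solve $m(\kappa)=2$. Denote by $s_0$ the point where $m$ is minimal and by $s_1$ the smallest positive solution of $m(s)=2^{s/\kappa}$. Put
\begin{equation}\label{exponents}
\beta=\min(s_0,s_1),\qquad \mu=m(\beta),\qquad \lambda=\max_{1\leq j\leq\beta}\bigl|\E[a_1^j+b_1^j]\bigr|,
\end{equation}
where $j$ is an integer and $\lambda=0$ if $\beta<1$. For bounded Borel functions $f$, the behavior of $Z_n(f)$ depends on which of $\sqrt2$, $\lambda$ and $\mu$ is the largest.

\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
Regime & Condition & Order of $Z_n(f)$ & Limit\\
\hline
Gaussian & $\sqrt2>\max(\lambda,\mu)$ & $2^{n/2}$ & normal\\
polynomial & $\lambda>\max(\sqrt2,\mu)$ & $\lambda^n$ & martingale limit\\
stable & $\mu>\max(\sqrt2,\lambda)$, $s_1<s_0$ & $2^{n/\alpha}n^{-(\alpha-1)/(2\alpha)}$ & stable, $\alpha=\kappa/s_1$\\
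edge & $\mu>\max(\sqrt2,\lambda)$, $s_0<s_1$ & $\mu^nn^{-3/2}$ & martingale limit\\
\hline
\end{tabular}
\end{center}

\noindent The last two lines are the contribution of this paper. The first two are of the classical type and complete the diagram. The boundary cases listed in Section \ref{secregimes} are not treated.

The stable regime has the following explanation. Generation $l$ contains a few individuals of size $2^{l/\kappa}$. A bounded function does not feel their size at once. However, their descendants stay away from equilibrium for a long time, during which they multiply. An individual of size $x$ thus shifts the sum, $k$ generations later, by roughly $\min_s|x|^sm(s)^k$. Maximizing over $l+k=n$ leads to the equation $m(s)=2^{s/\kappa}$. The limit is created by about $\sqrt n$ generations lying far from both the ancestor and the leaves.

Several of our tools come from earlier work. The tail of $T$ is given by the theorem of Kesten \cite{Ke} and Goldie \cite{Go}. The scale of the stable law involves the martingale of Biggins \cite{Bi}, whose power tail was found by Guivarc'h \cite{Gui} and Liu \cite{Liu}. Our telescoping of characteristic functions is inspired by Goldie's implicit renewal theory and by its version on trees \cite{JO}. The factor $n^{-3/2}$ has the same origin as in the work of Iglehart \cite{Ig} on conditioned random walks and in the local limit theorem of Le Page and Peign\'e \cite{LP} on the affine group.

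Section 2 gives the model and the hypotheses, and Section 3 defines the regimes. The martingale decomposition is presented in Section 4 and the results are stated in Section 5. Sections 6 to 10 contain the proofs. We end with three examples, one of which is the model simulated in \cite{Bl}.

\section{Random coefficient bifurcating autoregressive processes}

In \eqref{model}, the sequences $(a_u,b_u)_{u\geq1}$ and $(\varepsilon_{2u},\varepsilon_{2u+1})_{u\geq1}$ are i.i.d.\ and independent of each other. The dependence inside each pair is arbitrary. We write
\[
\G_n=\{2^n,\dots,2^{n+1}-1\},\qquad \T_n=\G_0\cup\dots\cup\G_n .
\]
The ancestor $X_1=x$ is deterministic, and we write $\E_x$ when its value matters. An independent random ancestor is handled by conditioning, convergence in $L^1$ being then replaced by convergence in probability.

A random lineage is described by i.i.d.\ copies $(\iota_j,A_j,B_j)_{j\geq1}$ of a triple $(\iota,A,B)$. Here $\iota$ is uniform on $\{0,1\}$, and $(A,B)$ has the law of $(a_1,\varepsilon_2)$ if $\iota=0$ and that of $(b_1,\varepsilon_3)$ if $\iota=1$. Thus $m(s)=2\E[|A|^s]$. The following hypotheses are in force throughout.

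\begin{itemize}
\item[\textbf{(H.1)}] $A\neq0$ a.s., and $m(\kappa)=2$ for some $\kappa>0$.
\item[\textbf{(H.2)}] $A$ and $B$ have a finite moment of some order $\kappa'>\kappa$.
\item[\textbf{(H.3)}] $\P(A>0)>0$, and the law of $\log A$ given $A>0$ is not carried by an arithmetic progression.
\item[\textbf{(H.4)}] Each of $\varepsilon_2$ and $\varepsilon_3$ has a density of bounded variation.
\end{itemize}

\noindent For nonzero coefficients with moments of all orders, (H.1) means that $\E[\log|A|]<0$ and $\P(|A|>1)>0$. The condition $\max(\E[a_1^2],\E[b_1^2])<1$ of \cite{Bl} implies $\kappa>2$, which we do not require. Hypothesis (H.4) covers Gaussian, exponential and uniform noises. We speak of the \emph{positive case} if $A>0$ a.s., and of the \emph{signed case} otherwise.

Let $\Pi_k=A_1\cdots A_k$, with $\Pi_0=1$, and
\[
T_k=\sum_{j=1}^k\Pi_{j-1}B_j,\qquad T=T_\infty,\qquad Y_k^x=\Pi_kx+T_k .
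\]
The mean operator is $\calM f(x)=\E_x[f(X_2)+f(X_3)]$. Reversing the order of the steps along a lineage gives
\begin{equation}\label{manytoone}
\E_x\Bigl[\sum_{u\in\G_k}f(X_u)\Bigr]=\calM^kf(x)=2^k\E[f(Y_k^x)],
\end{equation}
and we also have $\E[\calM f(T)]=2\E[f(T)]$. By (H.4), the map $x\mapsto Ax+B$ has no deterministic fixed point. Under (H.1) to (H.3), the Kesten--Goldie theorem \cite[Theorem 4.1]{Go} therefore asserts that
\begin{equation}\label{KG}
\lim_{y\to\infty}y^\kappa\,\P(\pm T>y)=C_\pm,\qquad 0<C_++C_-<\infty.
\end{equation}
The same theorem for $(|A|,|B|)$, together with $\E[|\Pi_k|^\kappa]=1$, gives
\begin{equation}\label{tail}
\sup_{k\geq0}\P(1+|Y_k^x|>y)\leq C_x\,y^{-\kappa},\qquad y>0.
\end{equation}

The letters $c$ and $C$ denote positive constants that may change from line to line. We also fix a smooth function $\zeta$ with $\mathbf 1_{[-1,1]}\leq\zeta\leq\mathbf 1_{[-2,2]}$.

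\section{The four regimes}\label{secregimes}

The function $\log m$ is strictly convex and $m(0)=m(\kappa)=2$. Hence $0<s_0<\kappa$ and $0<s_1\leq\kappa$. With the notation \eqref{exponents}, $m$ decreases on $[0,\beta]$ and
\begin{equation}\label{mubeta}
1<2^{\beta/\kappa}\leq\mu<2,
\end{equation}
with $\mu=2^{\beta/\kappa}$ if and only if $\beta=s_1$. We put $\lambda_j=\E[a_1^j+b_1^j]$ and $\lambda(s)=\max_{1\leq j\leq s}|\lambda_j|$, so that $\lambda=\lambda(\beta)$.

The regimes are defined by the table of the introduction, with two further conventions. In the polynomial regime, we require that $|\lambda_j|=\lambda$ for a single index $j\leq\beta$. In the stable and edge regimes, we require that $\beta\neq1$. Every case left out is thus described by an equality between the parameters.

In the stable and edge regimes we have $\beta<2$, since otherwise $\lambda\geq\lambda_2=m(2)\geq\mu$. In the positive case, the same argument with $\lambda_1=m(1)$ gives $\beta<1$.

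For $0<s<\kappa$, let $\P^s$ be the probability under which the triples $(\iota_j,A_j,B_j)$ are i.i.d.\ with density $2|A|^s/m(s)$ with respect to their original law. If $V$ is a function of the first $k$ triples, then
\begin{equation}\label{tilt}
2^k\E[V]=m(s)^k\,\E^s\bigl[|\Pi_k|^{-s}V\bigr].
\end{equation}
Under $\P^\beta$, the steps of the random walk $S_k=\log|\Pi_k|$ have small exponential moments, mean $-v$ and variance $\sigma^2$, where
\[
v=-(\log m)'(\beta),\qquad \sigma^2=(\log m)''(\beta).
\]
We have $v>0$ in the stable regime and $v=0$ in the edge regime. We denote by $\mathfrak n$ the density of $\calN(0,\sigma^2)$.

Let $\calA=\sigma(\iota_j,A_j,\,j\geq1)$. Under $\P$ and under each $\P^s$, the $B_j$ are independent given $\calA$, and their densities are those of (H.4). Translating such a density by $y$ changes it by at most $C\min(1,|y|)$ in $L^1$. Consequently, if $\varphi$ is a bounded Borel function and $(V,V')$ is independent of $B_{j+1}$ given $\calA$, then
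\begin{multline}\label{smooth}
\bigl|\E[\varphi(\Pi_jB_{j+1}+V)-\varphi(\Pi_jB_{j+1}+V')\mid\calA]\bigr|\\
\leq C\|\varphi\|_\infty\,\E\bigl[\min\bigl(1,|V-V'|/|\Pi_j|\bigr)\mid\calA\bigr].
\end{multline}

\section{A martingale approach}

From now on, $f$ is a bounded Borel function, $\bar f=f-\E[f(T)]$ and $Z_n=Z_n(f)$. Let
\[
g_k=\calM^k\bar f,\qquad h_k=g_0+\dots+g_k,
\]
so that $\E_x[Z_k]=h_k(x)$ and $\E[g_k(T)]=0$. Let $\calF_l$ be generated by the variables $(a_u,b_u,\varepsilon_{2u},\varepsilon_{2u+1})$ with $u\in\T_{l-1}$. For $l\leq n$, and with $Z_{-1}=0$,
\begin{equation}\label{condZ}
\E[Z_n\mid\calF_l]=Z_{l-1}+\sum_{u\in\G_l}h_{n-l}(X_u).
\end{equation}
Taking differences and using $h_k=\bar f+\calM h_{k-1}$, we obtain
\begin{equation}\label{decomp}
N_n:=Z_n-h_n(X_1)=\sum_{l=0}^{n-1}\sum_{u\in\G_l}D_{n-l}(u),
\end{equation}
where
\[
D_k(u)=h_{k-1}(X_{2u})+h_{k-1}(X_{2u+1})-\calM h_{k-1}(X_u).
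\]
We call the inner sum in \eqref{decomp} the $l$-th layer. Its terms are independent and centered given $\calF_l$.

Put $\xi_u=1+|a_u|+|b_u|+|\varepsilon_{2u}|+|\varepsilon_{2u+1}|$. If $|h_{k-1}(x)|\leq K(1+|x|)^s$ for all $x$, with $s<\kappa$, then
\begin{equation}\label{boundD}
|D_k(u)|\leq CK(1+|X_u|)^s\xi_u^s .
\end{equation}
The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum V_i|^p\leq2\sum\E|V_i|^p$ for independent centered variables and $1\leq p\leq2$. If $sp<\kappa$, it follows from this inequality and from \eqref{manytoone}, \eqref{tail} and \eqref{boundD} that
\begin{equation}\label{layerLp}
\Bigl\|\sum_{u\in\G_l}D_k(u)\Bigr\|_p\leq C_xK\,2^{l/p}.
\end{equation}
Our first task is therefore to estimate $g_k(x)$ sharply in both $k$ and $x$.

\section{Main results}

We begin with three statements on the mean semigroup.

\begin{Lem}\label{lembound}
Let $s\in(0,\kappa)$ be a non-integer. For every $r>\max(m(s),\lambda(s))$, we have $|g_k(x)|\leq Cr^k(1+|x|)^s$. If $\lambda(s)<m(s)$, then
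\begin{equation}\label{sharp}
|g_k(x)|\leq C(1+k)^{-1/2}m(s)^k(1+|x|)^s,
\end{equation}
where $C$ is locally bounded in $s$.

In the polynomial regime, let $j$ be the index with $|\lambda_j|=\lambda$, and let $p_j$ be the monic polynomial of degree $j$ with $\calM p_j=\lambda_jp_j$. Then $|g_k(x)|\leq C\lambda^k(1+|x|)^\beta$ and $\lambda_j^{-k}g_k\to\ell(f)p_j$ pointwise, where $\ell$ is a nonzero linear form.
\end{Lem}

In the stable regime, the series $T$ also converges under $\P^\beta$, because $v>0$. Let $F(y)=\E^\beta[f(T+y)]$ and define
\[
c_\pm(f)=
\begin{cases}
\displaystyle\int_0^\infty\frac{F(\pm y)-F(0)}{y^{1+\beta}}\,dy&\text{in the positive case},\\[3mm]
\displaystyle\int_0^\infty\frac{F(y)+F(-y)-2F(0)}{2y^{1+\beta}}\,dy&\text{in the signed case}.
\end{cases}
\]

\begin{Prop}\label{propstable}
In the stable regime, these integrals converge absolutely. If $k\to\infty$ and $x\to\pm\infty$ in such a way that $(\log|x|-vk)/\sqrt k\to z\in\R$, then
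\[
\frac{\sqrt k\,g_k(x)}{\mu^k|x|^\beta}\longrightarrow c_\pm(f)\,\mathfrak n(z).
\]
\end{Prop}

\begin{Prop}\label{propedge}
In the edge regime, $|g_k(x)|\leq C_s(1+k)^{-3/2}\mu^k(1+|x|)^s$ for every $s>\beta$. The limit
\[
H_f(x)=\lim_{k\to\infty}k^{3/2}\mu^{-k}g_k(x)
\]
exists for all $x$ and satisfies $\calM H_f=\mu H_f$. The linear map $f\mapsto H_f$ is not zero.
\end{Prop}

Our first theorem describes the stable regime. There $2^{\beta/\kappa}=\mu\in(\sqrt2,2)$, and we put
\[
\alpha=\frac\kappa\beta\in(1,2),\qquad w=\frac{\log2}\kappa,\qquad \tau=\frac w{v+w}.
\]
Let $\Pi(u)$ be the product of the coefficients met on the path from $1$ to $u$, and let $\omega_u=\mu^{-l}|\Pi(u)|^\beta$ for $u\in\G_l$. By strict convexity,
\begin{equation}\label{below}
m(r)<2^{r/\kappa}\qquad\text{for }\beta<r<\kappa.
\end{equation}
Hence $\E[\omega_2^p+\omega_3^p]<1$ for $1<p<\alpha$. By the von Bahr--Esseen inequality, the martingale $\sum_{u\in\G_l}\omega_u$ then converges in $L^p$ to some $W\geq0$ with mean one. We have $W=\omega_2W_2+\omega_3W_3$, where $W_2$ and $W_3$ are independent copies of $W$, independent of $(\omega_2,\omega_3)$. Set
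\[
\calK_0=\E\bigl[(\omega_2W_2+\omega_3W_3)^\alpha-(\omega_2W_2)^\alpha-(\omega_3W_3)^\alpha\bigr],
\]
\[
\calK=\frac{\sqrt\alpha\,\calK_0}{v+w}\Bigl(\frac\mu{\mu-1}\Bigr)^\alpha(2\pi\tau\sigma^2)^{(1-\alpha)/2}.
\]

\begin{Theo}\label{thstable}
Assume \textup{(H.1)} to \textup{(H.4)}. In the stable regime, $0<\calK<\infty$ and, for every bounded Borel function $f$,
\begin{equation}\label{stablelimit}
\frac{n^{(\alpha-1)/(2\alpha)}}{2^{n/\alpha}}\,Z_n(f)\liml c_+(f)\,\calS_++c_-(f)\,\calS_-,
\end{equation}
where $\calS_+$ and $\calS_-$ are independent, centered, spectrally positive $\alpha$-stable variables with
\[
\E[e^{\ii t\calS_\pm}]=\exp\bigl(\calK\,C_\pm\,\Gamma(-\alpha)(-\ii t)^\alpha\bigr).
\]
The convergence holds jointly for finitely many functions $f$.
\end{Theo}

\begin{Rem}\label{remnondeg}
Complex powers are taken in their principal determination. The limit is not degenerate for $f=\arctan$ in the positive case, since then $c_+(f)>0>c_-(f)$. In the signed case, one may take $f(x)=\cos(tx)$ with $t\neq0$ small, since then $F(y)+F(-y)-2F(0)=2(\cos(ty)-1)\E^\beta[\cos(tT)]$. Note also that the limit does not depend on the ancestor, and that at most two random variables drive all the test functions.
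\end{Rem}

Our second theorem describes the edge regime, where the first generations are never forgotten.

\begin{Theo}\label{thedge}
Assume \textup{(H.1)} to \textup{(H.4)}. In the edge regime, for every bounded Borel function $f$,
\[
\lim_{n\to\infty}\frac{n^{3/2}}{\mu^n}Z_n(f)=\frac\mu{\mu-1}\lim_{l\to\infty}\frac1{\mu^l}\sum_{u\in\G_l}H_f(X_u)\qquad\text{in }L^1.
\]
The limit has mean $\mu H_f(x)/(\mu-1)$, so it is nonzero for suitable $f$ and $x$.
\end{Theo}

The last theorem covers the two regimes of classical type. Once Lemma \ref{lembound} is available, it follows the pattern of \cite{BD}.

\begin{Theo}\label{thclassical}
Assume \textup{(H.1)} to \textup{(H.4)} and let $f$ be a bounded Borel function. In the polynomial regime,
\[
\lim_{n\to\infty}\frac{Z_n(f)}{\lambda_j^n}=\frac{\lambda_j\,\ell(f)}{\lambda_j-1}\lim_{l\to\infty}\frac1{\lambda_j^l}\sum_{u\in\G_l}p_j(X_u)\qquad\text{in }L^1.
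\]
In the Gaussian regime, with $V_k(x)=\E_x[D_k(1)^2]$,
\[
2^{-n/2}Z_n(f)\liml\calN\Bigl(0,\sum_{k\geq1}2^{-k}\E[V_k(T)]\Bigr).
\]
\end{Theo}

\section{Proof of Lemma \ref{lembound}}\label{secbound}

Let $J=\lfloor s\rfloor$ and $\theta=s-J\in(0,1)$. By (H.4) and (H.2), each of the first $J$ applications of $\calM$ gains one bounded weak derivative. Replacing $f$ by $\calM^Jf$ only shifts the sequence $(g_k)$. We may therefore assume that $\varphi=\bar f^{(J)}$ exists and is bounded.

For $k\geq1$, the function $g_k$ is then of class $\mathcal C^J$. Let $R_k$ be $g_k$ minus its Taylor polynomial of degree $J$ at $0$. Differentiating \eqref{manytoone}, we get
\begin{equation}\label{RJ}
R_k^{(J)}(x)=2^k\,\E\bigl[\Pi_k^J\bigl(\varphi(T_k+\Pi_kx)-\varphi(T_k)\bigr)\bigr].
\end{equation}
The Kolmogorov--Rogozin inequality \cite[Chapter 2]{Pe} gives $\sup_t\P^s(t\leq S_k\leq t+1)\leq C/\sqrt k$. The constant is locally bounded in $s$, because the step law charges two fixed disjoint compact sets with probabilities locally bounded away from zero. For a function $G$ on $\R\setminus\{0\}$, it follows that
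\begin{equation}\label{conc}
\sup_{x\neq0}\E^s|G(x\Pi_k)|\leq\frac{C\|G\|_*}{\sqrt k},\qquad\text{where}\quad\|G\|_*=\sum_{i\in\mathbb Z}\ \sup_{e^i\leq|y|\leq e^{i+1}}|G(y)|.
\end{equation}
We now use \eqref{smooth} with $j=0$, then \eqref{tilt}, and finally \eqref{conc} with $G(y)=\min(|y|^{-\theta},|y|^{1-\theta})$. This yields
\[
|R_k^{(J)}(x)|\leq C2^k\E\bigl[|\Pi_k|^J\min(1,|\Pi_kx|)\bigr]\leq Ck^{-1/2}m(s)^k|x|^\theta .
\]
After $J$ integrations, $|R_k(x)|\leq Ck^{-1/2}m(s)^k|x|^s$.

It remains to control the polynomial part. Write
\[
g_k=P_k+\bar R_k,\qquad \bar R_k=R_k-\E[R_k(T)].
\]
Then $P_k$ belongs to the space $\calP$ of polynomials $P$ of degree at most $J$ with $\E[P(T)]=0$. The operator $\calM$ acts on $\calP$ by a triangular matrix with diagonal $\lambda_1,\dots,\lambda_J$. Moreover,
\begin{equation}\label{recP}
P_{k+1}=\calM P_k+Q_k,\qquad Q_k=\calM\bar R_k-\bar R_{k+1}.
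\end{equation}
Thus $Q_k\in\calP$, and $|Q_k(x)|\leq Ck^{-1/2}m(s)^k(1+|x|)^s$. Since $\calP$ has finite dimension, the coefficients of $Q_k$ are $O(k^{-1/2}m(s)^k)$. Solving \eqref{recP} gives the first two bounds of the lemma.

In the polynomial regime we have $j<\beta$, because $m(j)\geq|\lambda_j|>\mu$. Choose a non-integer $s\in(j,\beta)$ with $m(s)<\lambda$. Then $\lambda_j$ is a simple and strictly dominant eigenvalue of $\calM$ on $\calP$. Hence \eqref{recP} shows that $\lambda_j^{-k}P_k$ converges to a multiple $\ell(f)p_j$ of $p_j$, and the stated bound and limit follow.

Finally, let us check that $\ell\neq0$. Suppose that $f$, possibly unbounded, has a $J$-th derivative which is $\theta$-H\"older with constant $K$. Then \eqref{RJ} gives $|R_k(x)|\leq CKm(s)^k|x|^s$ for all $k\geq0$. So $\ell(f)$ is still defined, and $|\ell(f)|\leq CK$ if $f$ vanishes near $0$. For $f=p_j(1-\zeta(\cdot/R))$, we have $K=O(R^{j-s})$. Therefore $\ell(p_j\zeta(\cdot/R))\to\ell(p_j)=1$ as $R\to\infty$. \hfill$\square$

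\section{Proof of Proposition \ref{propstable}}

We first record a local limit theorem, valid in the stable and edge regimes. Let $G$ be continuous on $\R\setminus\{0\}$ with $\|G\|_*<\infty$. Put $I_\pm(G)=\int_0^\infty G(\pm y)\,dy/y$ in the positive case, and $I_\pm(G)=\int_0^\infty(G(y)+G(-y))\,dy/(2y)$ in the signed case. Then
\begin{equation}\label{LLT}
\lim_{k\to\infty}\ \sup_{\pm x>0}\Bigl|\sqrt k\,\E^\beta[G(x\Pi_k)]-\mathfrak n\Bigl(\frac{\log|x|-vk}{\sqrt k}\Bigr)I_\pm(G)\Bigr|=0 .
\end{equation}
In the positive case, or if $G$ is even, this is Stone's theorem \cite{St} for the non-lattice walk $(S_k)$, extended from intervals to $G$ by \eqref{conc}. In the signed case, (H.3) gives
\[
\bigl|\E^\beta[\sgn(A)|A|^{\ii t}]\bigr|<1\qquad\text{for all }t\in\R.
\]
If $G$ is odd and $t\mapsto G(e^t)$ has a compactly supported Fourier transform, Fourier inversion then shows that $\E^\beta[G(x\Pi_k)]$ is exponentially small, uniformly in $x$. Such functions are dense among odd functions for $\|\cdot\|_*$, by convolution with the Fej\'er kernel. So \eqref{conc} completes the proof of \eqref{LLT}.

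We use the notation of Section \ref{secbound} with $s=\beta$, so that $J\in\{0,1\}$. Suppose first that $\bar f^{(J)}$ is bounded. For $1\leq k\leq\infty$, let $F_k(y)=\E^\beta[\bar f(T_k+y)\mid\calA]$. Let $|y|^\beta G_k(y)$ be $F_k(y)$ minus its Taylor polynomial of degree $J$ at $0$. By \eqref{tilt},
\begin{equation}\label{RG}
R_k(x)=\mu^k|x|^\beta\,\E^\beta[G_k(x\Pi_k)].
\end{equation}
Put $\Delta_k=\E^\beta[\min(1,|T-T_k|)\mid\calA]$. Inequality \eqref{smooth} gives
\[
|F_k^{(J)}(y)-F_k^{(J)}(0)|\leq C\min(1,|y|),\qquad\|F_k^{(J)}-F_\infty^{(J)}\|_\infty\leq C\Delta_k.
\]
It follows that $|G_k(y)|\leq C\min(|y|^{-\theta},|y|^{1-\theta})$ and
\[
|G_k(y)-G_\infty(y)|\leq C\min(\Delta_k|y|^{-\theta},|y|^{1-\theta})\leq C\Delta_k^{1-\theta}.
\]
For small $\eta>0$ we have $\E^\beta[|A|^\eta]=m(\beta+\eta)/\mu<1$, so that $\E^\beta[\Delta_k]\leq\E^\beta|T-T_k|^\eta$ decays exponentially. Hence $\E^\beta\|G_k-G_\infty\|_\infty\leq Ce^{-ck}$, and $\|G_k-G_\infty\|_*\to0$ a.s.

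Let $i=\lfloor k^{1/3}\rfloor$. Replacing $G_k$ by $G_i$ changes the expectation in \eqref{RG} by $o(k^{-1/2})$. The function $G_i$ depends only on the first $i$ triples, and $S_i=o(\sqrt k)$ a.s. We condition on these triples and apply \eqref{LLT} to the remaining $k-i$ steps. The bound \eqref{conc} lets us pass from $G_i$ to $G_\infty$ in the limit, and it also provides domination. We obtain
\[
\sqrt k\,\E^\beta[G_k(x\Pi_k)]\longrightarrow\mathfrak n(z)\,\E^\beta[I_\pm(G_\infty)]=\mathfrak n(z)\,c_\pm(f).
\]
For the last equality, recall that $J=1$ only occurs in the signed case, where the linear Taylor term cancels. By Section \ref{secbound}, $g_k-R_k$ is a polynomial of degree at most $J<\beta$ with coefficients $O(k^{-1/2}\mu^k)$. It is negligible because $|x|\to\infty$.

It remains to treat a merely bounded $f$ when $J=1$. The result holds for $\calM f$, so it suffices to show that $c_\pm(\calM f)=\mu c_\pm(f)$. Let $(\iota,A,B)$ have its original law, let $T'$ be an independent variable having the law of $T$ under $\P^\beta$, and put $\Phi(y)=\E[f(B+AT'+y)\mid\iota,A]$. The functions $F$ associated with $\calM f$ and with $f$ are respectively
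\[
2\,\E[\Phi(Ay)]\qquad\text{and}\qquad\frac2\mu\,\E[|A|^\beta\Phi(y)].
\]
Both $B$ and $T'$ have densities of bounded variation, so
\[
|\Phi(Ay)+\Phi(-Ay)-2\Phi(0)|\leq C\min(1,|A|y^2).
\]
Fubini's theorem and the change of variable $y\mapsto y/|A|$ give both the absolute convergence and the identity. \hfill$\square$

\section{Proof of Proposition \ref{propedge}}

The walk $(S_k)$ is now centered under $\P^\beta$. Let
\[
e_k=\sgn\Pi_k,\qquad M_k=\max_{0\leq j\leq k}S_j,\qquad\wt M_k=M_k-S_k,\qquad\Sigma_k=M_k+\wt M_k .
\]

\begin{Lem}\label{lemspitzer}
Let $G$ be continuous on $\{-1,1\}\times\R_+^2$, with $|G(e,y,z)|\leq C\exp(-c(y+z))$. Then $k^{3/2}\E^\beta[G(e_k,M_k,\wt M_k)]$ converges, and the limit is positive for $G=\exp(-y-z)$. Moreover, for $\eta=\min(1,\kappa)$, $K>0$ and $0\leq j<k$,
\begin{equation}\label{middle}
\E^\beta\bigl[|\Pi_jB_{j+1}|^\eta\,\mathbf 1_{\Sigma_k\leq K}\bigr]\leq C_K(1+j)^{-3/2}(k-j)^{-3/2}.
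\end{equation}
\end{Lem}

\begin{proof}
For $y,z>0$, $|t|<1$ and $i\in\{0,1\}$, we have
\[
\sum_{k\geq0}t^k\,\E^\beta\bigl[e_k^i\exp(-yM_k-z\wt M_k)\bigr]=\exp\Bigl(\sum_{k\geq1}q_kt^k\Bigr),
\]
where $q_k=k^{-1}\E^\beta[e_k^i\exp(-yS_k^+-zS_k^-)]$. For $i=0$, this is Spitzer's identity \cite{Sp}. At order $t^k$ it is homogeneous of degree $k$ in the step law, so it also holds for that law weighted by $1+\delta\sgn A$ with $|\delta|<1$. The coefficient of $\delta^k$ gives the case $i=1$.

By \eqref{LLT}, $k^{3/2}q_k$ has a limit $q$, which is positive if $i=0$. The $j$-th convolution power of $(q_k)$, multiplied by $k^{3/2}$, therefore tends to $jq(\sum q_k)^{j-1}$, and it is bounded by $Cj^{5/2}(\sum|q_k|)^{j-1}$. Expanding the exponential, we find that
\[
k^{3/2}\,\E^\beta\bigl[e_k^i\exp(-yM_k-z\wt M_k)\bigr]\longrightarrow q\exp\Bigl(\sum_{k\geq1}q_k\Bigr).
\]
The first assertion follows from the continuity theorem for Laplace transforms, applied to the measures $k^{3/2}\P^\beta(e_k=\pm1,(M_k,\wt M_k)\in\cdot)$.

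Let $\Sigma'$ and $\Sigma''$ be the analogues of $\Sigma_k$ for the first $j$ steps and for the last $k-j$ steps. They are independent, and
\[
\Sigma'+\Sigma''\leq\Sigma_k+2(M_k-S_j)\leq3\Sigma_k-2S_j.
\]
On $\{\Sigma_k\leq K\}$, we thus have $|\Pi_j|^\eta\leq C_K\exp(-\eta(\Sigma'+\Sigma'')/2)$. Since $\E^\beta[|B_{j+1}|^\eta\mid\calA]\leq C$, the first assertion gives \eqref{middle}.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{propedge}.}
We keep the notation of Section \ref{secbound}, with $J=\lfloor\beta\rfloor$ and $\theta=\beta-J$, and we again assume that $\varphi=\bar f^{(J)}$ is bounded. By \eqref{RJ} and \eqref{tilt},
\begin{equation}\label{Redge}
\mu^{-k}R_k^{(J)}(x)=\E^\beta\bigl[e_k^J\,|\Pi_k|^{-\theta}\bigl(\varphi(T_k+\Pi_kx)-\varphi(T_k)\bigr)\bigr].
\end{equation}
We apply \eqref{smooth} with the index $j<k$ at which $S_j$ is largest. Given $\calA$, the expectation in \eqref{Redge} is then at most
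\begin{equation}\label{condedge}
C\|\varphi\|_\infty\,e^{-\theta S_k}\min\bigl(1,|x|e^{S_k-M_{k-1}}\bigr)
\end{equation}
in absolute value. Let $\beta<s<\min(J+1,\kappa)$. As $\min(1,y)\leq y^{s-J}$, the quantity \eqref{condedge} is at most
\[
C\|\varphi\|_\infty|x|^{s-J}|A_k|^{s-\beta}\exp\bigl(-\theta M_{k-1}-(s-\beta)\wt M_{k-1}\bigr).
\]
Lemma \ref{lemspitzer} and $J$ integrations yield
\begin{equation}\label{boundedge}
|R_k(x)|\leq C_s\|\varphi\|_\infty\,k^{-3/2}\mu^k|x|^s .
\end{equation}

We next prove that $k^{3/2}$ times \eqref{Redge} converges for fixed $x$. The quantity \eqref{condedge} is also at most $C_x\exp(-\theta M_k-(1-\theta)\wt M_k)$. Hence inserting the factor $\zeta(\Sigma_k/K)$ in \eqref{Redge} creates an error of at most $C_xe^{-cK}k^{-3/2}$. Once this factor is present, $|\Pi_k|^{-\theta}$ is bounded. We then delete from $T_k$ all its terms except the first $r$ and the last $r$. By \eqref{smooth} with $j=0$ and by \eqref{middle}, this creates an error of at most $C_Kr^{-1/2}k^{-3/2}$.

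Now integrate out the first $r$ and the last $r$ triples. What is left has the form $\E^\beta[G(e_{k-2r},M_{k-2r},\wt M_{k-2r})]$, with a function $G$ that does not depend on $k$. This function is bounded, and it is continuous by \eqref{smooth}. It also decays exponentially. Indeed, the value of $\Sigma$ for the middle block exceeds $\Sigma_k$ by at most the sum of $|\log|A_j||$ over the $2r$ outer steps, and this sum has an exponential moment. Lemma \ref{lemspitzer} applies, and we obtain the desired convergence by letting $k$, then $r$, then $K$ tend to infinity.

By dominated convergence, $R_k$, $\bar R_k$ and $Q_k$ converge pointwise after multiplication by $k^{3/2}\mu^{-k}$. The spectral radius of $\calM$ on $\calP$ is $\lambda<\mu$, so \eqref{recP} shows that the same is true of $P_k$. This proves the bound on $g_k$ and the existence of $H_f$. Passing to the limit in $g_{k+1}=\calM g_k$ gives $\calM H_f=\mu H_f$.

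Finally, let $R_\infty=\lim k^{3/2}\mu^{-k}R_k$. If $H_f=0$, then $R_\infty$ is a polynomial of degree at most $J$, and it vanishes by \eqref{boundedge}. It is therefore enough to find $f$ with $R_\infty\neq0$. Fix $s$ as above and put
\[
\calD f(t)=\int_0^\infty\frac{f(t+y)+f(t-y)-2f(t)}{y^{1+s}}\,dy.
\]
This is a multiple of the fractional Laplacian, whose fundamental solution on $\R$ is a multiple of $|t|^{s-1}$. For $f=|\cdot|^{s-1}*\zeta(\cdot/K')$, the function $\calD f$ is thus a nonzero multiple of $\zeta(\cdot/K')$. By scaling,
\begin{equation}\label{scaling}
\mu^{-k}\int_0^\infty\frac{R_k(x)+R_k(-x)}{x^{1+s}}\,dx=\E^\beta\bigl[|\Pi_k|^{s-\beta}\calD f(T_k)\bigr].
\end{equation}
Lemma \ref{lemspitzer} gives $\P^\beta(\Sigma_k\leq K)\geq ck^{-3/2}$ for large $K$ and $k$, while \eqref{middle} gives
\[
\P^\beta(\Sigma_k\leq K,\ |T_k|>K')\leq C_K(K')^{-\eta}k^{-3/2}.
\]
For large $K'$, the modulus of \eqref{scaling} is therefore at least $ck^{-3/2}$. We may pass to the limit in the integral, using \eqref{boundedge} with exponents on both sides of $s$. Hence $R_\infty\neq0$.

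If $J=0$, this $f$ is bounded. If $J=1$, the study of $R_k$ only used that $f'$ is bounded, so it applies to $f$. Moreover the derivative of $f\zeta(\cdot/R)$ converges uniformly to $f'$ as $R\to\infty$. By \eqref{boundedge}, the bounded function $f\zeta(\cdot/R)$ is suitable for large $R$. \hfill$\square$

\section{Proof of Theorem \ref{thstable}}

Both sides of \eqref{stablelimit} are linear in $f$. With $d_n=\mu^nn^{1/(2\alpha)-1/2}$, it is therefore enough to prove that, for every $f$,
\begin{equation}\label{goal}
\E\bigl[e^{\ii Z_n/d_n}\bigr]\longrightarrow e^\Lambda,\qquad\Lambda=\calK\,\Gamma(-\alpha)\sum_\pm C_\pm\bigl(-\ii c_\pm(f)\bigr)^\alpha .
\end{equation}

Fix $1<p<\alpha<q<2$ with $q\beta<\kappa'$. By \eqref{below}, $m(\beta p)^{1/p}<\mu$. We can then choose $\varrho<1$ and a compact neighborhood $U\subset(0,s_0)$ of $\beta$, containing no integer, such that for all $s\in U$
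\[
m(s)>\max(1,\lambda),\qquad sq\leq\kappa',\qquad m(sp)^{1/p}\leq\varrho\,m(s).
\]
Summing \eqref{sharp}, we get, uniformly in $s\in U$,
\begin{equation}\label{boundh}
|h_k(x)|\leq C(1+k)^{-1/2}m(s)^k(1+|x|)^s.
\end{equation}
By \eqref{sharp} and dominated convergence, Proposition \ref{propstable} also holds for $h_k$, with the limit multiplied by $\mu/(\mu-1)$.

\begin{Lem}\label{lemlayer}
Uniformly in $s\in U$, $x\in\R$ and $0\leq i<k$,
\[
\E_x\Bigl|\sum_{u\in\G_i}D_{k-i}(u)\Bigr|\leq\frac C{\sqrt{k-i}}\bigl(\varrho^im(s)^k|x|^s+\mu^k\bigr).
\]
In particular, $\E_x|N_k|\leq C\bigl(k^{-1/2}m(s)^k|x|^s+\sqrt k\,\mu^k\bigr)$.
\end{Lem}

\begin{proof}
Write $X_u=\Pi(u)x+X_u^0$, where $X^0$ is the process started from $0$, and put $V_u=(1+|X_u^0|)^\beta$. We use \eqref{boundh} and \eqref{boundD} with exponent $s$ if $|\Pi(u)x|\geq1+|X_u^0|$, and with exponent $\beta$ otherwise. The von Bahr--Esseen inequality of order $q$, applied given $\calF_i$, bounds the left-hand side by
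\[
\frac C{\sqrt{k-i}}\,\E\biggl[m(s)^{k-i}|x|^s\Bigl(\sum_{u\in\G_i}|\Pi(u)|^{sq}\Bigr)^{1/q}+\mu^{k-i}\Bigl(\sum_{u\in\G_i}V_u^q\Bigr)^{1/q}\biggr].
\]
The first $\ell^q$ norm is at most the corresponding $\ell^p$ norm. By Jensen's inequality, its mean is at most $m(sp)^{i/p}\leq\varrho^im(s)^i$.

For the second one, \eqref{tail} gives $\sum_{u\in\G_i}\P(V_u>y)\leq C2^iy^{-\alpha}$. Since $2^i=\mu^{i\alpha}$ and $1<\alpha<q$, its mean is at most
\[
\Bigl(\sum_{u\in\G_i}\E[V_u^q\mathbf 1_{V_u\leq\mu^i}]\Bigr)^{1/q}+\sum_{u\in\G_i}\E[V_u\mathbf 1_{V_u>\mu^i}]\leq C\mu^i.\qedhere
\]
\end{proof}

For fixed $n$, define
\[
\psi_k(x)=\E_x\bigl[e^{\ii N_k/d_n}\bigr]-1,\qquad\gamma_k=\psi_k-\calM\psi_{k-1}.
\]
We have $\psi_0=0$. Put $D=D_k(1)/d_n$, $\psi'=\psi_{k-1}(X_2)$ and $\psi''=\psi_{k-1}(X_3)$. The branching property reads $1+\psi_k(x)=\E_x[e^{\ii D}(1+\psi')(1+\psi'')]$. As $D$ is centered, it follows that
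\begin{equation}\label{quadratic}
\gamma_k(x)=\E_x\bigl[(e^{\ii D}-1-\ii D)+(e^{\ii D}-1)(\psi'+\psi'')+e^{\ii D}\psi'\psi''\bigr].
\end{equation}
All three terms are of second order. For this reason only the individuals of a certain size will contribute, and there is no need to describe how large values cluster in the tree.

For $0\leq l<n$ and $k=n-l$, the relevant scales of size and time are
\[
x_l=(2^l\sqrt n)^{1/\kappa},\qquad z_l=\frac{wl-vk}{\sqrt n}=(v+w)\frac{\tau n-k}{\sqrt n}.
\]
The limiting objects are
\[
\psi(t)=\E\bigl[e^{\ii t(W-1)}\bigr]-1,\qquad\gamma(t)=\psi(t)-\E[\psi(t\omega_2)+\psi(t\omega_3)],
\]
\[
t(y,z)=\frac\mu{\mu-1}\,c_{\sgn y}(f)\,|y|^\beta\,\frac1{\sqrt\tau}\,\mathfrak n\Bigl(\frac z{\sqrt\tau}\Bigr).
\]
We also fix exponents $\beta<r_1<r<\kappa<r_2<q\beta$.

\begin{Lem}\label{lemgamma}
For large $n$, all $0\leq l<n$ and all $x$, we have, with $\bar y=(1+|x|)/x_l$,
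\begin{equation}\label{boundgamma}
|\gamma_{n-l}(x)|\leq Ce^{-|z_l|/2}\min(\bar y^{r_1},\bar y^{r_2})+C(n\mu^{-l})^q.
\end{equation}
If $n\to\infty$, $z_l\to z\in\R$ and $x/x_l\to y\neq0$, then $\gamma_{n-l}(x)\to\gamma(t(y,z))$.
\end{Lem}

\begin{proof}
Let $k=n-l$, $\chi(y)=\min(y,y^q)$ and, for $s\in U$,
\[
\Theta=\frac{m(s)^k(1+|x|)^s}{\sqrt k\,d_n}+n\mu^{-l}.
\]
By \eqref{boundD} and Lemma \ref{lemlayer}, each of $|D|$, $|\psi'|$ and $|\psi''|$ is at most $C\Theta\xi_1^s$. The last two are also at most $2$. Each term of \eqref{quadratic} is thus at most $C\chi(\Theta\xi_1^s)$. Since $sq\leq\kappa'$, we get $|\gamma_k(x)|\leq C\chi(\Theta)$.

We choose $s=\beta-\sgn(z_l)/\sqrt n$. Using $\mu=e^{w\beta}$ and a Taylor expansion of $\log m$ at $\beta$, we find
\[
\frac{m(s)^kx_l^s}{\sqrt k\,d_n}=\sqrt{\frac nk}\;n^{(s-\beta)/(2\kappa)}\,e^{(s-\beta)(wl-vk)+O(1)}\leq C\sqrt{\frac nk}\,e^{-|z_l|}\leq Ce^{-|z_l|/2}.
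\]
The last step holds because $k\leq\tau n/2$ implies $z_l\geq w\sqrt n/2$. For large $n$ we also have $\chi(\bar y^s)\leq\min(\bar y^{r_1},\bar y^{r_2})$, and \eqref{boundgamma} follows.

We turn to the limit. Here $k/n\to\tau$ and $(\log|x|-vk)/\sqrt k\to z/\sqrt\tau$. For fixed $u\in\G_i$, we have $X_u/x\to\Pi(u)$. Proposition \ref{propstable} then gives
\[
h_{k-i}(X_u)/d_n\longrightarrow t(y,z)\,\omega_u\qquad\text{a.s.}
\]
We used here that signs are preserved in the positive case, and that $c_+=c_-$ in the signed case. By \eqref{condZ}, the sum of the first $i$ layers of $N_k/d_n$ converges a.s.\ to $t(y,z)(\sum_{u\in\G_i}\omega_u-1)$. By Lemma \ref{lemlayer} with $s=\beta$, the sum of the other layers has $L^1$ norm at most
\[
C\sum_{j\geq i}\varrho^j\sqrt{1+j}+Cn\mu^{-l}.
\]
Letting $n$ and then $i$ tend to infinity, we obtain $\psi_k(x)\to\psi(t(y,z))$.

This conclusion also applies at generation $l+1$. Since $X_2/x_{l+1}\to e^{-w}a_1y$ and $t(e^{-w}a_1y,z)=\omega_2t(y,z)$, it gives $\psi_{k-1}(X_2)\to\psi(\omega_2t(y,z))$ a.s. The same holds for $X_3$, and bounded convergence ends the proof.
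\end{proof}

\begin{Lem}\label{lemmellin}
We have $0<\calK_0<\infty$ and, for all $y\in\R$,
\[
\int_0^\infty\gamma(yt)\,\frac{dt}{t^{1+\alpha}}=\calK_0\,\Gamma(-\alpha)(-\ii y)^\alpha.
\]
\end{Lem}

\begin{proof}
The identity
\[
W-1=(\omega_2+\omega_3-1)+\omega_2(W_2-1)+\omega_3(W_3-1)
\]
gives $\gamma$ the form \eqref{quadratic}. Hence $|\gamma(t)|\leq C\min(|t|,|t|^q)$, and the integral $\int_0^\infty\gamma(yt)t^{-1-\nu}dt$ is continuous in $\nu\in(1,q)$.

For $1<\nu<\alpha$, put $\delta(\nu)=1-\E[\omega_2^\nu+\omega_3^\nu]$. We have $\E[W]=1$ and $W\in L^\nu$. The classical formula $\int_0^\infty(e^{\ii ty}-1-\ii ty)t^{-1-\nu}dt=\Gamma(-\nu)(-\ii y)^\nu$ therefore yields
\[
\int_0^\infty\gamma(yt)\,\frac{dt}{t^{1+\nu}}=\delta(\nu)\,\Gamma(-\nu)\,\E\bigl[(-\ii y(W-1))^\nu\bigr].
\]
As $\nu\uparrow\alpha$, we have $\delta(\nu)\to0$. We may thus replace $W-1$ by $W$, since this changes the expectation by at most $C\E[1+W]$. Next,
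\[
\delta(\nu)\,\E[W^\nu]=\E\bigl[(\omega_2W_2+\omega_3W_3)^\nu-(\omega_2W_2)^\nu-(\omega_3W_3)^\nu\bigr].
\]
The integrand lies between $0$ and $2(\omega_2\omega_3W_2W_3)^{\nu/2}$. The variable $(\omega_2\omega_3W_2W_3)^{\alpha/2}$ is integrable, by independence and because $\E[\omega_2^\alpha+\omega_3^\alpha]=1$. So the right-hand side tends to $\calK_0<\infty$. Finally $\calK_0>0$, since $\alpha>1$ and $\P(W_2W_3>0)>0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thstable}.}
Let $L=\lfloor n^{1/3}\rfloor$. We claim that
\begin{equation}\label{claim}
2^L\psi_{n-L}(x)\longrightarrow\Lambda\qquad\text{uniformly for }|x|\leq n2^{L/\kappa}.
\end{equation}
Let $x$ run along an arbitrary sequence in this range. Iterating $\psi_k=\calM\psi_{k-1}+\gamma_k$ and using \eqref{manytoone}, we obtain
\begin{equation}\label{riemann}
2^L\psi_{n-L}(x)=\frac1{\sqrt n}\sum_{l=L}^{n-1}I_l,\qquad I_l=x_l^\kappa\,\E[\gamma_{n-l}(Y_{l-L}^x)].
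\end{equation}

We compare $Y=Y^x_{l-L}$ with $T$. We have $Y-T=\Pi_{l-L}(x-T')$, where $T'$ is a copy of $T$ independent of $\Pi_{l-L}$. Therefore
\begin{equation}\label{coupling}
x_l^\kappa\,\E\Bigl|\frac{Y-T}{x_l}\Bigr|^r\leq C\delta_l,\qquad\delta_l=n^{r+1/2}\,2^L\bigl(m(r)2^{-r/\kappa}\bigr)^{l-L}.
\end{equation}
By \eqref{below}, $\delta_l$ is exponentially small in $n$ if $l\geq(1-\tau)n/2$. For smaller $l$, we have $|z_l|\geq c\sqrt n$ and $\delta_l\leq n^{r+1/2}2^L$. Hence $\max_{L\leq l<n}\delta_le^{-|z_l|/4}\to0$. Moreover, \eqref{KG} and \eqref{coupling} give
\begin{equation}\label{tailY}
x_l^\kappa\,\P(1+|Y|>yx_l)\leq C(y^{-\kappa}+\delta_ly^{-r}),\qquad y>0 .
\end{equation}
As $r_1<r<\kappa<r_2$, we deduce from \eqref{boundgamma} that
\begin{equation}\label{domI}
|I_l|\leq Ce^{-|z_l|/4}+Cn^{q+1/2}(2\mu^{-q})^l .
\end{equation}
The sum of the last term over $l\geq L$ tends to zero, because $\mu^q>\mu^\alpha=2$.

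Suppose now that $z_l\to z\in\R$. By \eqref{KG} and \eqref{coupling},
\[
x_l^\kappa\,\P(\pm Y>yx_l)\longrightarrow C_\pm y^{-\kappa}\qquad\text{for all }y>0.
\]
By Lemma \ref{lemgamma}, $\gamma_{n-l}(yx_l)$ converges to $\gamma(t(y,z))$ locally uniformly in $y\neq0$. By \eqref{boundgamma} and \eqref{tailY}, small and large values of $|y|$ give an arbitrarily small contribution to $I_l$. Using the substitution $t=y^\beta$ and Lemma \ref{lemmellin}, we find
\[
I_l\longrightarrow\sum_\pm C_\pm\int_0^\infty\gamma(t(\pm y,z))\frac{\kappa\,dy}{y^{1+\kappa}}=\alpha\calK_0\Gamma(-\alpha)\sum_\pm C_\pm\bigl(-\ii\,t(\pm1,z)\bigr)^\alpha.
\]
The points $z_l$ are spaced by $(v+w)/\sqrt n$. By \eqref{domI} and dominated convergence, \eqref{riemann} tends to the integral of this limit over $z\in\R$, divided by $v+w$. Since
\[
\int_\R\Bigl(\frac1{\sqrt\tau}\,\mathfrak n\Bigl(\frac z{\sqrt\tau}\Bigr)\Bigr)^\alpha dz=\frac{(2\pi\tau\sigma^2)^{(1-\alpha)/2}}{\sqrt\alpha},
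\]
the result is $\Lambda$. This proves \eqref{claim}.

We return to a fixed ancestor. By \eqref{tail}, the event $\max_{u\in\G_L}|X_u|\leq n2^{L/\kappa}$ has probability tending to one. The subtrees rooted in $\G_L$ are independent given $\calF_L$, so \eqref{claim} gives
\[
\E\Bigl[e^{\ii(Z_n-\E[Z_n\mid\calF_L])/d_n}\Bigm|\calF_L\Bigr]=\prod_{u\in\G_L}\bigl(1+\psi_{n-L}(X_u)\bigr)\longrightarrow e^\Lambda
\]
in probability. Finally, fix $s\in U$ with $s>\beta$, so that $m(s)<\mu$. By \eqref{condZ} and \eqref{boundh}, the $L^1$ norm of $\E[Z_n\mid\calF_L]$ is $O(2^Lm(s)^n)=o(d_n)$. This establishes \eqref{goal} and the theorem. \hfill$\square$

\section{Proofs of Theorems \ref{thedge} and \ref{thclassical}}

\noindent\textbf{The edge and polynomial regimes.}
In the edge regime, put $\rho=\mu$, $\rho_k=\mu^k(1+k)^{-3/2}$ and $H=H_f$, and take $s$ slightly larger than $\beta$. In the polynomial regime, put $\rho=\lambda_j$, $\rho_k=\lambda_j^k$, $H=\ell(f)p_j$ and $s=\beta$. In both cases, \eqref{mubeta} gives $2>|\rho|>\max(\sqrt2,2^{s/\kappa})$. We can thus choose $p\in(1,2)$ with $sp<\kappa$ and $2^{1/p}<|\rho|$.

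By Proposition \ref{propedge} or Lemma \ref{lembound}, we have $|h_k(x)|\leq C|\rho_k|(1+|x|)^s$, and $h_k/\rho_k\to\rho H/(\rho-1)$ pointwise. For fixed $l$, \eqref{condZ} and dominated convergence give
\[
\frac{\E[Z_n\mid\calF_l]}{\rho_n}\longrightarrow\frac\rho{\rho-1}\,\frac1{\rho^l}\sum_{u\in\G_l}H(X_u)\qquad\text{in }L^p.
\]
On the other hand, \eqref{layerLp} shows that, uniformly in $n\geq l$,
\[
\Bigl\|\frac{Z_n-\E[Z_n\mid\calF_l]}{\rho_n}\Bigr\|_p\leq C\sum_{i\geq l}(1+i)^{3/2}\Bigl(\frac{2^{1/p}}{|\rho|}\Bigr)^i .
\]
This bound tends to zero as $l\to\infty$. Hence the martingale $\rho^{-l}\sum_{u\in\G_l}H(X_u)$ is Cauchy in $L^p$, and $Z_n/\rho_n$ converges in $L^p$ to $\rho/(\rho-1)$ times its limit. \hfill$\square$

\medskip
\noindent\textbf{The Gaussian regime.}
Here $2\beta<\kappa$ by \eqref{mubeta}. Lemma \ref{lembound}, with $s$ slightly smaller than $\beta$, gives $|h_k(x)|\leq Cr^k(1+|x|)^s$ for some $r\in(1,\sqrt2)$. Thus $h_n(X_1)=o(2^{n/2})$, and \eqref{layerLp} yields $\|Z_n\|_2=O(2^{n/2})$.

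In particular, $2^{-l}\sum_{u\in\G_l}\varphi(X_u)\to\E[\varphi(T)]$ in $L^1$ for every bounded Borel function $\varphi$. By truncation and \eqref{tail}, this extends to $\varphi=V_k$, because $V_k(x)\leq Cr^{2k}(1+|x|)^{2s}$.

We order the terms of \eqref{decomp} by increasing $u$. They are martingale differences for the filtration that reveals one pair of sisters at a time. Since $r^2<2$, their normalized bracket satisfies
\[
\frac1{2^n}\sum_{k=1}^n\sum_{u\in\G_{n-k}}V_k(X_u)\longrightarrow\sum_{k\geq1}2^{-k}\E[V_k(T)]\qquad\text{in }L^1.
\]
For $q>2$ with $sq<\kappa$, the Lyapunov sum of order $q$ is at most $C2^{-nq/2}\sum_{k\leq n}2^{n-k}r^{kq}$, which tends to zero. The martingale central limit theorem \cite[Corollary 3.1]{HH} gives the result. \hfill$\square$

\section{Numerical examples}

\noindent\textbf{Every index occurs with bounded coefficients.}
Let $c\in(1/2,1)$ and $\delta\in(0,1)$. Suppose that each of $a_1$ and $b_1$ equals $c$ with probability $1-\delta$, and is otherwise uniform on $(0,2(1-c+c\delta)/\delta)$. Then $\kappa=1$ and $\lambda=0$. As $\delta\to0$, $m(s)\to2c^s$ locally uniformly on $[0,1)$, so that $s_0\to1$ and $s_1\to1/\log_2(2/c)$. For small $\delta$ the model is therefore in the stable regime, with $\alpha$ close to $\log_2(2/c)$. By continuity in $c$, every $\alpha\in(1,2)$ is attained.

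By Remark \ref{remnondeg}, this produces non-degenerate stable limits even with a uniform noise. With a Gaussian noise, $T$ has a positive density under $\P^\beta$, so $c_\pm(\mathbf 1_{(-\infty,y]})\neq0$ for all $y$. The empirical distribution function then has non-degenerate stable fluctuations at every point.

\medskip
\noindent\textbf{A stable limit under the hypotheses of \cite{Bl}.}
Let $a_1$ and $b_1$ be independent and symmetric, with Pareto moduli of index $17/4$ and lower endpoint $5^{-5/17}$. Let $\varepsilon_2$ and $\varepsilon_3$ be independent standard Gaussian variables. Then
\[
\kappa=\frac{17}5,\qquad m(\kappa t)=\frac{2\cdot5^{-t}}{1-4t/5}.
\]
We have $\E[a_1^2]\approx0.73$, and some moments of order larger than $4$ are finite. The weighted least squares estimators of \cite{Bl} are thus asymptotically normal at rate $|\T_n|^{1/2}$. However $s_1\approx1.90$, $s_0\approx2.14$, $\mu\approx1.47$ and $\lambda=0$. The model is in the stable regime, with $\alpha\approx1.79$.

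Take $f(x)=1/(1+x^2)$, which gives an entry of the weighted design matrix of \cite{Bl}. Under $\P^\beta$, the variable $T$ is a scale mixture of centered Gaussian variables. Hence $F(y)<F(0)$ for $y\neq0$, and $c_\pm(f)<0$. The design matrix therefore has stable fluctuations, while the estimator built from it has Gaussian ones.

\medskip
\noindent\textbf{The model simulated in \cite{Bl}.}
In that model, the coefficients are Gaussian with means $0.5$ and $0.3$ and variances $0.7$ and $0.8$, and the noises are sums of exponential variables. One finds $\kappa>2$, $s_0\approx0.96$ and $m(s_0)\approx1.536>\sqrt2$. The model is in the edge regime. By Theorem \ref{thedge}, the error in its law of large numbers has order $(\mu/2)^nn^{-3/2}$, where $(\mu/2)^n$ is about $|\T_n|^{-0.38}$. This statement is asymptotic: because of the factor $n^{-3/2}$, one should not expect to observe it over the thirteen generations used in \cite{Bl}.

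\begin{thebibliography}{99}

\bibitem{AM} R.~Adamczak and P.~Mi\l o\'s. CLT for Ornstein--Uhlenbeck branching particle system. \emph{Electron. J. Probab.} 20 (2015).

\bibitem{vBE} B.~von Bahr and C.-G.~Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\leq r\leq2$. \emph{Ann. Math. Statist.} 36 (1965), 299--303.

\bibitem{BB} B.~Bercu and V.~Blandin. A Rademacher--Menchov approach for random coefficient bifurcating autoregressive processes. arXiv:1210.5835.

\bibitem{Bi} J.~D.~Biggins. Martingale convergence in the branching random walk. \emph{J. Appl. Probab.} 14 (1977), 25--37.

\bibitem{BD} S.~V.~Bitseki Penda and J.-F.~Delmas. Central limit theorem for bifurcating Markov chains under pointwise ergodic conditions. \emph{Ann. Appl. Probab.} 32 (2022).

\bibitem{Bl} V.~Blandin. Asymptotic results for random coefficient bifurcating autoregressive processes. arXiv:1204.2926.

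\bibitem{CZ} B.~Cloez and N.~Zalduendo. Central limit theorems for branching processes under mild assumptions on the mean semigroup. arXiv:2501.18430.

\bibitem{CS} R.~Cowan and R.~Staudte. The bifurcating autoregression model in cell lineage studies. \emph{Biometrics} 42 (1986), 769--783.

\bibitem{DH} C.~B.~C.~Dean and E.~Horton. Functional central limit theorems for non-local branching Markov processes. arXiv:2502.19382.

\bibitem{Go} C.~M.~Goldie. Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1 (1991), 126--166.

\bibitem{Gui} Y.~Guivarc'h. Sur une extension de la notion de loi semi-stable. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 26 (1990), 261--285.

\bibitem{Guy} J.~Guyon. Limit theorems for bifurcating Markov chains. Application to the detection of cellular aging. \emph{Ann. Appl. Probab.} 17 (2007), 1538--1569.

\bibitem{HH} P.~Hall and C.~C.~Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

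\bibitem{Ig} D.~L.~Iglehart. Random walks with negative drift conditioned to stay positive. \emph{J. Appl. Probab.} 11 (1974), 742--751.

\bibitem{IKM} A.~Iksanov, K.~Kolesko and M.~Meiners. Stable-like fluctuations of Biggins' martingales. arXiv:1709.07362.

\bibitem{JO} P.~R.~Jelenkovi\'c and M.~Olvera-Cravioto. Implicit renewal theory and power tails on trees. \emph{Adv. in Appl. Probab.} 44 (2012), 528--561.

\bibitem{Ke} H.~Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131 (1973), 207--248.

\bibitem{KS} H.~Kesten and B.~P.~Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37 (1966), 1463--1481.

\bibitem{LP} \'E.~Le Page and M.~Peign\'e. A local limit theorem on the semi-direct product of $\R^{*+}$ and $\R^d$. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33 (1997), 223--252.

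\bibitem{Liu} Q.~Liu. On generalized multiplicative cascades. \emph{Stochastic Process. Appl.} 86 (2000), 263--286.

\bibitem{NQ} D.~F.~Nicholls and B.~G.~Quinn. \emph{Random Coefficient Autoregressive Models: An Introduction}. Springer, 1982.

\bibitem{Pe} V.~V.~Petrov. \emph{Limit Theorems of Probability Theory}. Oxford University Press, 1995.

\bibitem{RSSZ} Y.-X.~Ren, R.~Song, Z.~Sun and J.~Zhao. Stable central limit theorems for super Ornstein--Uhlenbeck processes. \emph{Electron. J. Probab.} 24 (2019).

\bibitem{RSZ} Y.-X.~Ren, R.~Song and R.~Zhang. Central limit theorems for supercritical branching nonsymmetric Markov processes. arXiv:1404.0116.

\bibitem{SGM} B.~de Saporta, A.~G\'egout-Petit and L.~Marsalle. Random coefficients bifurcating autoregressive processes. arXiv:1205.3658.

\bibitem{Sp} F.~Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82 (1956), 323--339.

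\bibitem{St} C.~Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.} 36 (1965), 546--551.

\end{thebibliography}

\end{document}
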